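\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sol}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Fail}{\mathrm{Fail}}

\begin{document}
\begin{frontmatter}

\title{A Bilevel Isolation Lemma and Smoothed Error Bounds for Perturbed Pessimistic Bilevel Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The perturbed pessimistic bilevel problem PBP$\epsilon$, in which the follower may return any $\epsilon$-optimal response, is the usual substitute for the pessimistic bilevel problem. However, without regularity of the lower level there is no worst-case rule for how small $\epsilon$ must be. We prove that a polynomially small $\epsilon$ suffices once the follower's objective contains a little random noise, even though the leader sees the noise and may cancel it. The leader's feasible set is arbitrary, and the lower level needs no convexity, smoothness or constraint qualification. With $m$ follower variables and a random diagonal quadratic of size $\sigma$, the optimistic, pessimistic and $\epsilon$-perturbed optimal values lie in an interval of expected length $O(\sqrt m\,(\epsilon/\sigma)^{1/6})$. A random linear term does not close this gap, and a random linear term with a random Tikhonov term can require $\epsilon=2^{-\Omega(m/\log m)}$. For Gaussian noise of Mat\'ern smoothness $\nu\in(1,3]$, we determine the exact exponent of $\epsilon$, which is $1/\nu$. The upper bounds come from a bilevel version of the isolation lemma. As an application, a noisy pessimistic problem with a fixed number of leader variables is solved globally, to any prescribed accuracy, by polynomially many approximate lower level solves.
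\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}

Bilevel optimization describes a leader who decides first and a follower who then solves an optimization problem of its own. It is used in hyperparameter selection, adversarial learning and pricing. Its general form is
\begin{equation}\label{bp}
\min_{x\in\X}F(x,y)\qquad\text{s.t.}\quad y\in\operatorname*{arg\,min}_{y'\in\Y(x)}f(x,y'),
\end{equation}
where $F$ is the upper level (UL) objective, $f$ is the lower level (LL) objective, and $\Y(x)\subset\R^m$.

Problem \eqref{bp} does not say what happens when the LL problem has several solutions or is solved inexactly. For $\epsilon\ge0$, let $\Sol_\epsilon(x)$ be the set of $y\in\Y(x)$ whose LL value is within $\epsilon$ of the minimum. A cooperative follower leads to the value
\[
v^o_\epsilon:=\inf_{x\in\X}\ \min_{y\in\Sol_\epsilon(x)}F(x,y),
\]
and an uncooperative follower leads to
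\[
v^p_\epsilon:=\inf_{x\in\X}\varphi_\epsilon(x),\qquad \varphi_\epsilon(x):=\max_{y\in\Sol_\epsilon(x)}F(x,y).
\]
Thus $v^o_0$ is the value of the optimistic problem, $v^p_0$ is the value of the pessimistic bilevel problem (PBP), and $v^p_\epsilon$ is the value of the perturbed pessimistic problem PBP$\epsilon$. These values satisfy
\begin{equation}\label{chain}
v^o_\epsilon\le v^o_0\le v^p_0\le v^p_\epsilon .
\end{equation}

PBP often has no solution, and for this reason it is replaced by problems with a positive tolerance \cite{WTKR,LSS}. Huo, Liu and Su \cite{HLS} proposed an interior-point method for PBP$\epsilon$ with a nonlinear convex LL problem. The justification for solving PBP$\epsilon$ is that $v^p_\epsilon\to v^p_0$ under mild assumptions \cite{LSS}. However, this limit comes with no rate. Beck et al.\ \cite{BBST} gave a small problem whose solution is destroyed by a doubly exponentially small LL feasibility tolerance, and Chen, Xu and Zhang \cite{CXZ} proved hardness results for convex LL problems that are very flat.

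Positive results therefore impose regularity. Recent stationarity guarantees for PBP assume an LL error bound that is uniform in $x$ \cite{CLS,CZZZ}. For finite games, Gan et al.\ \cite{GHWX} bound the loss caused by the tolerance when the leader can induce every response with a margin. There are also qualitative results for generic data, namely for bimatrix games \cite{vSZ} and for smooth problems with one leader variable \cite{JS}. Molodtsov's method \cite{LM} connects the optimistic and pessimistic problems by mixing a multiple of $F$ into $f$, so it uses a perturbation tailored to the leader's objective.

Our aim is to decide whether regularity is needed for typical instances. We follow smoothed analysis \cite{ST}: an adversary chooses the problem, and then a small random function of $y$ is added to $f$. For single-level discrete problems, the isolation lemma \cite{MVV,BV} says that such noise creates a unique optimum with a polynomial margin; see \cite{Fr,CC} for recent single-level smoothed analyses. This does not settle the bilevel question. The leader chooses $x$ \emph{after} the noise is drawn, possibly from a continuum, and usually gains by moving the follower to a tie. No statement that holds for all $x$ is possible.

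We prove instead that, with high probability, whatever the leader can achieve with the follower's cooperation can nearly be achieved without it, possibly with another $x$. The contributions are the following.
\begin{enumerate}
\item[(1)] We prove a bilevel isolation lemma. It bounds the expected length of the whole chain \eqref{chain} by $O(\sqrt m(\epsilon/\sigma)^{1/6})$ under diagonal quadratic noise, with no dependence on $\X$ or $f$ (Theorem \ref{tQ}). For discrete followers the bound is linear in $\epsilon$ (Theorem \ref{tD}). We know of no earlier polynomial bound for general LL problems under noise that is independent of $x$ and $F$.
\item[(2)] For Mat\'ern noise of smoothness $\nu\in(1,3]$, we show that the worst expected length is $\epsilon^{1/\nu+o(1)}$ (Theorems \ref{tM} and \ref{tL}). At $\nu=2$, every bilevel problem obeys, up to a logarithm, the square-root law of a nondegenerate quadratic minimum.
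\item[(3)] We show that the two customary perturbations are inadequate. A linear tilt leaves a constant gap (Example \ref{e2}), and a tilt with a Tikhonov term can need a nearly exponentially small tolerance (Theorem \ref{tI}).
\item[(4)] We obtain a global method for PBP that calls only an approximate LL solver (Theorem \ref{tA}), and explicit parameters for penalty and barrier approximations (Corollary \ref{c2}).
\end{enumerate}

Section \ref{s2} fixes the setting, and Section \ref{s3} describes the algorithm. The theorems are stated in Section \ref{s4}, and Section \ref{s5} concludes. The longer proofs are in the appendices.

\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, and $\Ball_r(y)$ is the closed ball with center $y$ and radius $r$. The $i$-th coordinate of $y$ is $y_i$, and $e_i$ is the $i$-th unit vector. For an event not known to be measurable, $\Prob$ denotes outer probability.

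\section{Preliminaries}\label{s2}

We first specify the problems and the noise, and then introduce the notion of isolation.

\subsection{Problem Setting}

\begin{assumption}\label{a1}
The set $\X$ is nonempty. For each $x\in\X$, the set $\Y(x)\subset[0,1]^m$ is nonempty and compact, and $f(x,\cdot):\Y(x)\to\R$ is lower semicontinuous.
\end{assumption}

The noise is a random continuous function $\xi$ on $[0,1]^m$, and the follower minimizes
\[
f_\xi(x,y):=f(x,y)+\xi(y).
\]
From now on, $\Sol_\epsilon$, $\varphi_\epsilon$, $v^o_\epsilon$ and $v^p_\epsilon$ refer to $f_\xi$. The quantity to be bounded is
\[
\Gamma_\epsilon:=v^p_\epsilon-v^o_\epsilon .
\]

\begin{assumption}\label{a2}
There are $B,L>0$ such that $0\le F\le B$ and $F(x,\cdot)$ is $L$-Lipschitz on $\Y(x)$ for every $x$. The values $v^o_\epsilon$ and $v^p_\epsilon$ are universally measurable functions of $\xi$.
\end{assumption}

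The measurability holds if $\X$ is a compact metric space, the graph of $\Y$ is compact, and $F,f$ are continuous. In that case the strict sublevel sets of the two values are projections of Borel sets.

\begin{definition}\label{d1}
Let $\sigma>0$.
\begin{enumerate}
\item[(1)] \emph{Diagonal noise} is $\xi(y)=\sum_{i=1}^m(a_iy_i^2+b_iy_i)$, where the $2m$ coefficients are independent and are either all uniform on $[0,\sigma]$ or all $N(0,\sigma^2)$.
\item[(2)] \emph{Mat\'ern noise} of smoothness $\nu>1$ is $\xi(y)=\sigma\sum_{i=1}^mZ_i(y_i)$, where the $Z_i$ are independent centered stationary Gaussian processes with continuous paths and spectral density $(1+\omega^2)^{-\nu-1/2}$.
\end{enumerate}
\end{definition}

The size $\sigma$ may be arbitrarily small compared with $f$, so the noise need not make the LL problem convex. The next examples show that noise is needed and that linear noise is not enough.

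\begin{example}\label{e1}
Let $\X$ be a point, $\Y=\{y\in[0,1]^m:y_{i+1}^2\le y_i,\ i<m\}$, $f=y_1$, $F=y_m$ and $\xi=0$. Then $v^p_0=0$, while $v^p_\epsilon=\epsilon^{2^{1-m}}$ for $\epsilon\le1$. This is the repeated squaring used in \cite{BBST}.
\end{example}

\begin{example}\label{e2}
Let $\X=\R$, $\Y=[0,1]$, $f=xy$, $F=|y-1/2|$ and $\xi(y)=by$. The choice $x=-b$ makes the follower indifferent, so $v^o_0=0$. For every $x$, an endpoint of $\Y$ is optimal, so $v^p_0=1/2$. Hence $\Gamma_0=1/2$ for every $b$.
\end{example}

\subsection{Basic Tools}

A \emph{target} is any set $W$ of pairs $(x,y)$ with $x\in\X$ and $y\in\Y(x)$, fixed before the noise is drawn.

\begin{definition}\label{d2}
$\Fail(W,\epsilon,r)$ is the event that some $(x,y)\in W$ satisfies $y\in\Sol_\epsilon(x)$, but no $(x,y)\in W$ satisfies $\Sol_\epsilon(x)\subset\Ball_r(y)$.
\end{definition}

Outside this event, if a cooperative $\epsilon$-optimal follower lets the leader reach $W$, then the leader can force every $\epsilon$-optimal follower to within distance $r$ of $W$.

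\begin{proposition}\label{p1}
Suppose Assumptions \ref{a1} and \ref{a2} hold. For $c\in[0,B]$, let $W_c=\{(x,y):F(x,y)<c\}$. Then
\begin{equation}\label{level}
\{v^o_\epsilon<c<v^p_\epsilon-Lr\}\subset\Fail(W_c,\epsilon,r).
\end{equation}
Consequently, if $\Prob(\Fail(W,\epsilon,r))\le p$ for all targets $W$, then $\E\Gamma_\epsilon\le Lr+Bp$.
\end{proposition}

\begin{proof}
If $v^o_\epsilon<c$, some pair in $W_c$ has $y\in\Sol_\epsilon(x)$. If some pair in $W_c$ has $\Sol_\epsilon(x)\subset\Ball_r(y)$, then $v^p_\epsilon<c+Lr$. This proves \eqref{level}. The integral over $c\in[0,B]$ of the probability of the left side is $\E\max\{\Gamma_\epsilon-Lr,0\}$.
\end{proof}

\section{Algorithm}\label{s3}

Evaluating $\varphi_0(x)$ means maximizing $F$ over an implicitly given set, which can be much harder than solving the LL problem. The method below avoids this step. It needs only a solver that minimizes $f_\xi(x,\cdot)$ plus a linear function over $\Y(x)$, up to a prescribed additive error.

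\subsection{A Certified Upper Bound}

Algorithm \ref{al1} pushes the follower slightly in each coordinate direction. The answers determine a box that contains all nearly optimal responses.

\begin{algorithm}[htb]
\caption{Upper Bound $\Phi(x)$ for the Pessimistic Objective}\label{al1}
\begin{algorithmic}[1]
\REQUIRE $x\in\X$, $\tau>0$, $r\in(0,1]$
\STATE Find an $r\tau$-optimal point $y^0$ of $f_\xi(x,\cdot)$ on $\Y(x)$
\FOR{$i=1,\dots,m$}
\STATE Find $r\tau$-optimal points $y^{i,\pm}$ of $y\mapsto f_\xi(x,y)\pm\tau y_i$ on $\Y(x)$
\STATE Set $w_i=y^{i,-}_i-y^{i,+}_i+4r$
\ENDFOR
\STATE Return $\Phi(x)=\min\{B,\ F(x,y^0)+L\|w\|\}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p2}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Then $\varphi_0(x)\le\varphi_{r\tau}(x)\le\Phi(x)$. If $\Sol_{2\tau}(x)\subset\Ball_r(y)$ for some $y\in\Y(x)$, then $\Phi(x)\le F(x,y)+7L\sqrt m\,r$.
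\end{proposition}

\subsection{A Global Method for Problem PBP}

The following assumption is used only for the search over $x$ in Algorithm \ref{al2}.

\begin{assumption}\label{a3}
The set $\X\subset\R^n$ has diameter $D<\infty$, the set $\Y(x)=\Y$ does not depend on $x$, and $F,f$ are $\Lambda$-Lipschitz in $x$. The solver's answers are measurable.
\end{assumption}

\begin{algorithm}[htb]
\caption{Certified Search for PBP}\label{al2}
\begin{algorithmic}[1]
\REQUIRE $\tau>0$, $r\in(0,1]$
\STATE Choose a maximal $(\tau/\Lambda)$-separated set $\mathcal N\subset\X$
\STATE Compute $\Phi(x)$ for every $x\in\mathcal N$ by Algorithm \ref{al1}
\STATE Return a minimizer $\hat x$ of $\Phi$ on $\mathcal N$
\end{algorithmic}
\end{algorithm}

The bound $\Phi(x)$ may be poor at many points, including the optimistic solution. The next section shows that its minimum is nevertheless accurate.

\section{Theoretical Results}\label{s4}

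We give the upper bounds first, then the lower bounds, and finally the consequences for algorithms.

\subsection{Error Bounds for Problem PBP$\epsilon$}

\begin{theorem}[Bilevel isolation lemma]\label{tQ}
Suppose Assumption \ref{a1} holds and $\xi$ is diagonal noise. For every target $W$, every $0<\epsilon\le\sigma$ and every $r>0$,
\[
\Prob(\Fail(W,\epsilon,r))\le\frac{68\,m^{3/2}}{r^2}\sqrt{\frac\epsilon\sigma}.
\]
If Assumption \ref{a2} also holds, then
\[
\E\Gamma_\epsilon\le8\sqrt m\,(L^2B)^{1/3}(\epsilon/\sigma)^{1/6}.
\]
In particular, $v^o_0=v^p_0$ almost surely.
\end{theorem}

\begin{remark}
The bounds do not depend on $f$, so any further noise independent of $\xi$ can be absorbed into $f$. For example, Theorem \ref{tQ} covers independent Gaussian perturbations of all coefficients of a polynomial LL objective of degree at least two.
\end{remark}

For Mat\'ern noise, a sharper argument gives the following rate.

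\begin{theorem}\label{tM}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\xi$ is Mat\'ern noise of smoothness $\nu>1$. There is a constant $C_\nu$, depending only on $\nu$, such that for $0<\epsilon\le\sigma$,
\[
\E\Gamma_\epsilon\le C_\nu\,(B+L\sqrt m)\Big(m\sqrt{\ln(e\sigma/\epsilon)}\Big)^{\frac1{\nu-1}}\Big(\frac\epsilon\sigma\Big)^{1/\nu}.
\]
\end{theorem}

When the follower is discrete, the leader can make the $\epsilon$-optimal response unique.

\begin{theorem}\label{tD}
Suppose Assumption \ref{a1} holds. Let $W$ be a target and $\epsilon>0$.
\begin{enumerate}
\item[(1)] Let $\Y(x)\subset\{0,1\}^m$ for all $x$, and let $\xi(y)=\langle b,y\rangle$, where the $b_i$ are independent with densities at most $1/\sigma$. Then $\Prob(\Fail(W,\epsilon,0))\le6m\epsilon/\sigma$.
\item[(2)] Let all $\Y(x)$ lie in a fixed set of $N$ actions, on which the values of $\xi$ are independent $N(0,\sigma^2)$ variables. Then $\Prob(\Fail(W,\epsilon,0))\le66(2+\sqrt{2\ln N})\,\epsilon/\sigma$.
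\end{enumerate}
Under Assumption \ref{a2}, $\E\Gamma_\epsilon$ is at most $B$ times the corresponding bound.
\end{theorem}

When $\X$ is a point and $W$ contains all pairs, part (1) is the classical isolation lemma in the form of \cite{BV}, up to the constant. Thus an arbitrary leader costs only a constant factor. Part (2) applies to finite Stackelberg games with mixed leader strategies, and it needs no inducibility margin.

\subsection{Lower Bounds}

Call a continuous function $\xi$ on $[0,1]$ \emph{$(\nu,M)$-regular} if there are $\xi_1,\xi_2\in[-M,M]$ such that
\[
|\xi(\tfrac12+u)-\xi(\tfrac12)-\xi_1u-\xi_2u^2|\le M|u|^\nu\qquad\text{for }|u|\le\tfrac12.
\]

\begin{theorem}\label{tL}
Let $1<\nu\le3$ and $0<\epsilon\le M/3$. There is a problem with continuous data, $\X=[-1,1]^2$, $\Y=[0,1]$ and $L=B=1$ such that, for every $(\nu,M)$-regular $\xi$,
\[
v^p_\epsilon-v^o_0\ge\frac1{60}\Big(\frac\epsilon M\Big)^{1/\nu}.
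\]
\end{theorem}

\begin{corollary}\label{c1}
Fix $m$, $\sigma$ and $1<\nu\le3$. Under Mat\'ern noise of smoothness $\nu$, the supremum of $\E\Gamma_\epsilon$ over all problems satisfying Assumptions \ref{a1} and \ref{a2} with $L=B=1$ is $\epsilon^{1/\nu+o(1)}$ as $\epsilon\to0$. The same holds for $\E(v^p_\epsilon-v^p_0)$.
\end{corollary}

Theorem \ref{tL} also shows that no noise with $C^3$ paths has an exponent above $1/3$. The optimal exponent for diagonal noise therefore lies in $[1/6,1/3]$. We do not determine it.

It is natural to ask whether the $m$ quadratic coefficients in Theorem \ref{tQ} can be replaced by a single Tikhonov weight. Convergence survives this change, but the polynomial bound does not.

\begin{theorem}\label{tI}
Let $\xi(y)=a\|y\|^2+\langle b,y\rangle$ with $(a,b)$ uniform on $[0,1]^{m+1}$.
\begin{enumerate}
\item[(1)] Under Assumption \ref{a1}, for every target $W$ and all $\epsilon,r>0$,
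\[
\Prob(\Fail(W,\epsilon,r))\le12\,\big(3\lceil2\sqrt m/r\rceil\big)^m\epsilon/r^2.
\]
\item[(2)] For every $m\ge8$ there are a problem with compact $\X$, $\Y=[0,1]^m$, polynomial $f$ and $L=B=1$, and a tolerance $\epsilon=2^{-\Omega(m/\log m)}$, such that $v^p_\epsilon-v^p_0\ge1/32$ with probability at least $1-1/m$.
\end{enumerate}
\end{theorem}

\subsection{Convergence of Algorithm \ref{al2} and of Other Approximations}

\begin{theorem}\label{tA}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\xi$ is diagonal noise. Given $0<\eta\le L$, choose
\[
r=\frac{\eta}{21L\sqrt m},\qquad\tau=\min\Big\{\frac\eta3,\ \frac\sigma4,\ \frac{\sigma\eta^2r^4}{408^2B^2m^3}\Big\}.
\]
Then Algorithm \ref{al2} makes at most $(2m+1)(1+2D\Lambda/\tau)^n$ solver calls, each with accuracy $r\tau$, and
\[
\E[\varphi_0(\hat x)-v^p_0]\le\E[\Phi(\hat x)-v^o_0]\le\eta .
\]
\end{theorem}

For fixed $n$, the number of calls and the inverse accuracy are polynomial in all the other parameters. The function $F$ need not be concave in $y$.

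Our bounds also control the usual value-function approximations. Write $f^*_\xi(x)$ for the LL optimal value and $g=f_\xi-f^*_\xi$.

\begin{corollary}\label{c2}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(1)] If $\lambda\ge B/\epsilon$, the penalty values $\inf_{x,y}(F+\lambda g)$ and $\inf_x\sup_y(F-\lambda g)$ are within $\Gamma_\epsilon$ of both $v^o_0$ and $v^p_0$.
\item[(2)] If $\tau>0$ and $f^*_\xi\le\tilde f\le f^*_\xi+\epsilon$, the barrier value
\[
\inf_x\sup_y\big\{F(x,y)+\tau\ln(\tilde f(x)+\epsilon-f_\xi(x,y))\big\}
\]
of \cite{HLS} is within $\Gamma_{2\epsilon}+\tau\ln(1/\epsilon)$ of $v^p_0$. The supremum is over those $y\in\Y(x)$ at which the logarithm is defined.
\end{enumerate}
\end{corollary}

By Theorem \ref{tQ}, polynomially bounded penalty and barrier parameters therefore give any prescribed expected accuracy, without an LL error bound.

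\section{Conclusion}\label{s5}

After a small random change of the follower's objective, the optimistic, pessimistic and $\epsilon$-perturbed formulations of an arbitrary bilevel problem have nearly the same value, with an error polynomial in $\epsilon$ and the follower's dimension. As always in smoothed analysis, the guarantee concerns the noisy instance and does not recover the value of the noiseless one. The exponent is exact for Mat\'ern noise with $1<\nu\le3$. For diagonal noise it remains open. The planar step of our proof is a one-sided relative of the point--line problem in \cite{CPZ}, and methods from incidence geometry may improve it.

\appendix

\section{Proof of Theorem \ref{tQ}}

\subsection{Proof of a Supporting Lemma}

Theorems \ref{tQ}--\ref{tD} share one construction. We require the desired response to beat its competitors by a margin, and we introduce the margin one coordinate at a time. The pair $(x,y)$ may change at every step.

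Fix a target $W$, numbers $\epsilon>0$ and $\gamma\ge0$, and bounded functions $\pi_1,\dots,\pi_m\ge0$ of $(y,y')$. For $0\le i\le m$, define
\begin{align*}
R_i(\xi;x,y)&=\sup_{y'\in\Y(x)}\Big\{f_\xi(x,y)-f_\xi(x,y')+\sum_{l\le i}\pi_l(y,y')\Big\},\\
U_i&=\{\xi:\ R_i(\xi;x,y)<2\epsilon+i\gamma\ \text{ for some }(x,y)\in W\}.
\end{align*}
Such a pair is called a \emph{witness} for $U_i$. Each $R_i(\cdot;x,y)$ is finite and continuous in the supremum norm. Hence $U_i$ is open, and so is any subset obtained by restricting the allowed witnesses.

\begin{lemma}\label{l1}
Suppose that $\sum_{l\le m}\pi_l(y,y')<3\epsilon+m\gamma$ implies $\|y'-y\|\le r$ for all $x\in\X$ and $y,y'\in\Y(x)$. Then
\[
\Fail(W,\epsilon,r)\subset\bigcup_{i=1}^m(U_{i-1}\setminus U_i).
\]
\end{lemma}

\begin{proof}
If $(x,y)\in W$ and $y\in\Sol_\epsilon(x)$, then $R_0(\xi;x,y)\le\epsilon$, so $\xi\in U_0$. Now let $(x,y)$ be a witness for $U_m$, and let $y'\in\Sol_\epsilon(x)$. Since $f_\xi(x,y)-f_\xi(x,y')\ge-\epsilon$, we have $\sum_l\pi_l(y,y')<3\epsilon+m\gamma$. Thus $\Sol_\epsilon(x)\subset\Ball_r(y)$. It follows that $\Fail(W,\epsilon,r)\subset U_0\setminus U_m$.
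\end{proof}

\subsection{Proof of Theorem \ref{tQ}}

Set
\[
k=\Big\lceil\sqrt{\frac{m\sigma}{2\epsilon}}\Big\rceil,\qquad\gamma=\frac\sigma{2k^2},\qquad\delta=\frac{4\epsilon}{r^2},\qquad\pi_i(y,y')=\delta(y_i'-y_i)^2.
\]
Since $m\gamma\le\epsilon$, Lemma \ref{l1} applies. Since $\epsilon\le\sigma$, we also have $k\le\sqrt{2m\sigma/\epsilon}$.

Fix $i$ and all coefficients except $\theta=(a_i,b_i)$, and regard $U_{i-1}$ and $U_i$ as subsets of the $\theta$-plane. For $j=1,\dots,k$, put $z_j=(j-\frac12)/k$ and $d_j=(1,-2z_j)$. Let $A_j$ be the set of $\theta$ that have a witness for $U_{i-1}$ with $|y_i-z_j|\le1/(2k)$. Then $U_{i-1}=\bigcup_jA_j$. We claim that
\begin{equation}\label{ray}
A_j+td_j\subset U_i\qquad\text{whenever }2\delta\le t\le\sigma.
\end{equation}
Indeed, moving $\theta$ by $td_j$ adds $t(y_i-z_j)^2$ to $\xi(y)$, up to a constant. Passing from $R_{i-1}$ at $\theta$ to $R_i$ at $\theta+td_j$ therefore changes the term indexed by $y'$ by
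\begin{align*}
&t(y_i-z_j)^2-t(y'_i-z_j)^2+\delta(y'_i-y_i)^2\\
&\qquad\le(t+2\delta)(y_i-z_j)^2+(2\delta-t)(y'_i-z_j)^2\le\frac{2\sigma}{4k^2}=\gamma .
\end{align*}
So the same pair is a witness for $U_i$, which proves \eqref{ray}.

Let $Q$ be a square of the grid with mesh $\sigma$, and let $E=Q\cap(A_j\setminus U_i)$. If two points of $E$ differ by $td_j$ with $t\ge0$, then $t\le\sigma$, and \eqref{ray} forces $t<2\delta$. Use the area-preserving coordinates $(a_i,\ b_i+2z_ja_i)$. The second coordinate is constant along $d_j$, and on $Q$ it ranges over an interval of length at most $3\sigma$. Hence $E$ has area at most $6\sigma\delta$.

Let $p_Q$ be the essential supremum of the density of $\theta$ on $Q$. For uniform coefficients, $\sum_Qp_Q=\sigma^{-2}$. For Gaussian coefficients,
\[
\sum_Qp_Q=\sigma^{-2}\Big(\frac2{\sqrt{2\pi}}\sum_{l\ge0}e^{-l^2/2}\Big)^2<2\sigma^{-2}.
\]
Summing over $Q$ and $j$, and integrating over the other coefficients, gives $\Prob(U_{i-1}\setminus U_i)\le12k\delta/\sigma$. By Lemma \ref{l1},
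\[
\Prob(\Fail(W,\epsilon,r))\le\frac{48mk\epsilon}{\sigma r^2}\le\frac{68\,m^{3/2}}{r^2}\sqrt{\frac\epsilon\sigma}.
\]

Proposition \ref{p1} now gives $\E\Gamma_\epsilon\le Lr+A/r^2$ with $A=68Bm^{3/2}\sqrt{\epsilon/\sigma}$. The minimum over $r>0$ is $3(AL^2/4)^{1/3}$, and $3\cdot17^{1/3}<8$. Finally, $0\le\Gamma_0\le\Gamma_\epsilon$ for every $\epsilon>0$, so $\Gamma_0=0$ almost surely.\qed

\section{Proof of Theorem \ref{tM} and Theorem \ref{tD}}

\subsection{Proof of Supporting Lemmas}

The preceding proof paid a factor $k$ for the possible positions of $y_i$. The next lemma avoids this factor when the positions have independent noise. Charging boundary layers to disjoint regions is the idea behind Nazarov's bound on the Gaussian surface area of polytopes (see \cite{KOS}); a related argument for unions of unate sets is due to Kane \cite{Ka}. We need a version localized to an event $T$.

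\begin{lemma}\label{l2}
Let $g$ be a standard Gaussian vector indexed by a finite set $J$. For $j\in J$, let $A_j\subset\R^J$ be open and closed under increasing $g_j$ and under decreasing $g_l$ for $l\ne j$. Let $\lambda\ge2$ and $0<t\le1/\lambda$, and put
\[
E=\bigcup_jA_j\setminus\bigcup_j(A_j+te_j).
\]
If the measurable sets $T,T'$ satisfy $T+se_j\subset T'$ for all $j\in J$ and $s\in[0,1]$, then
\[
\Prob(E\cap T)\le21\,t\lambda\,\Prob(T')+|J|\,t\,e^{-\lambda^2/2}.
\]
\end{lemma}

\begin{proof}
Let $D_j$ be the set of points that lie in $A_j+te_j$ and in no $A_l+te_l$ with $l\neq j$. The sets $D_j$ are disjoint.

Fix $j$ and all coordinates except $g_j$. Suppose that the resulting line contains a point $g^0\in E\cap T\cap A_j$. Then $A_j$ meets the line in a half-line $(h,\infty)$ with $h$ finite, and $E\cap A_j$ meets it in a subset of $I=(h,h+t]$.

Every point $g$ of the line with $g_j\in I'=(h+t,h+t+1/\lambda]$ belongs to $D_j\cap T'$. First, it lies in $A_j+te_j$. Second, if it lay in $A_l+te_l$ for some $l\ne j$, then so would $g^0$, because $g^0_j<g_j$. This would contradict $g^0\in E$. Third, $0<g_j-g^0_j\le2/\lambda\le1$, so $g\in T'$.

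If $h\ge\lambda$, then $\Prob(g_j\in I)\le te^{-\lambda^2/2}$. If $h<\lambda$, take $u\in I$ and $u'\in I'$. Then $0<u'-u\le2/\lambda$ and $u'\le3\lambda/2$, so the Gaussian density at $u$ is at most $e^3$ times the density at $u'$. Thus $\Prob(g_j\in I)\le e^3t\lambda\,\Prob(g_j\in I')$. Integration over the other coordinates gives
\[
\Prob(E\cap T\cap A_j)\le21t\lambda\,\Prob(D_j\cap T')+te^{-\lambda^2/2}.
\]
It remains to sum over $j$.
\end{proof}

Next we extract independent bumps from the Mat\'ern process. Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-\frac12,\frac32)$. Given an integer $k\ge1$, let $\psi_j(s)=\psi(ks-j+1)$ for $j=1,\dots,k$. Then $\psi_j=1$ on the cell $[\frac{j-1}k,\frac jk]$, and two bumps with distinct indices of the same parity are never both nonzero.

\begin{lemma}\label{l3}
Let $Z$ be one of the processes in Definition \ref{d1}(2). There is $c_0=c_0(\nu)\in(0,1]$ with the following property. Let $J$ be the set of even indices, or of odd indices, in $\{1,\dots,k\}$, and let $0<\alpha\le c_0k^{-\nu}$. Then $Z$ has the same law on $C[0,1]$ as
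\[
Z'-\alpha\sum_{j\in J}g_j\psi_j,
\]
where $g$ is a standard Gaussian vector and $Z'$ is a continuous process independent of $g$.
\end{lemma}

\begin{proof}
Let $h=\sum_{j\in J}c_j\psi_j$ with $\sum c_j^2=1$. Since the bumps do not overlap, $\|h^{(q)}\|_{L^2}^2=k^{2q-1}\|\psi^{(q)}\|_{L^2}^2$ for every integer $q\ge0$. By Plancherel's theorem, $\int|\hat h|^2(1+\omega^2)^q\,d\omega\le C_qk^{2q-1}$. H\"older's inequality between $q=0$ and an integer $q\ge\nu+\frac12$ gives
\[
\int|\hat h|^2(1+\omega^2)^{\nu+1/2}\,d\omega\le Ck^{2\nu}.
\]
For a finitely supported signed measure $\mu$, Fourier inversion and the Cauchy--Schwarz inequality yield
\[
\Big(\int h\,d\mu\Big)^2\le C'k^{2\nu}\int|\hat\mu|^2(1+\omega^2)^{-\nu-1/2}\,d\omega=C'k^{2\nu}\operatorname{Var}\Big(\int Z\,d\mu\Big),
\]
where $C'$ depends only on $\nu$. The supremum of the left side over $c$ is $\sum_{j\in J}(\int\psi_j\,d\mu)^2$.

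Put $c_0=\min\{1,C'^{-1/2}\}$. Then $\operatorname{Cov}(Z(s),Z(s'))-\alpha^2\sum_{j\in J}\psi_j(s)\psi_j(s')$ is a positive semidefinite kernel. Let $Z'$ be a centered Gaussian process with this covariance. Its increments have variance at most those of $Z$, which are $O(|s-s'|^2)$ because $\nu>1$. By Kolmogorov's criterion, $Z'$ has a continuous version. The two processes in the statement are centered Gaussian with the same covariance.
\end{proof}

\subsection{Proof of Theorem \ref{tM}}

Dividing $f_\xi$ and $\epsilon$ by $\sigma$, we may take $\sigma=1$. Write $G(\epsilon)=\E\Gamma_\epsilon$. We bound $G$ at one tolerance in terms of $G$ at a larger tolerance, and then iterate.

\emph{Step 1: one scale.} Let $k\ge1$, $0<\alpha\le c_0k^{-\nu}$ and $\lambda\ge2$, and suppose that $t:=3\epsilon/\alpha\le1/\lambda$. We claim that
\begin{equation}\label{rec}
G(\epsilon)\le\frac{3L\sqrt m}{2k}+42\,m\,t\lambda\,G(\epsilon+\alpha)+2mkt\,e^{-\lambda^2/2}B .
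\end{equation}

For $s\in[0,1]$, let $j(s)$ be the index of the first cell containing $s$. Take
\[
\gamma=0,\qquad\pi_i(y,y')=3\epsilon\big(1-\psi_{j(y_i)}(y'_i)\big),\qquad r=\frac{3\sqrt m}{2k}.
\]
If $\sum_i\pi_i<3\epsilon$, then $\psi_{j(y_i)}(y'_i)>0$ for all $i$, so $|y'_i-y_i|\le3/(2k)$. Hence Lemma \ref{l1} applies. For $c\in[0,B]$, use the target $W_c$ of Proposition \ref{p1}, and put
\[
T_c=\{v^o_\epsilon<c<v^p_\epsilon-Lr\},\qquad T'_c=\{v^o_{\epsilon+\alpha}<c<v^p_{\epsilon+\alpha}\}.
\]
By \eqref{level} and Lemma \ref{l1}, $T_c\subset\bigcup_i(U_{i-1}\setminus U_i)$.

Fix $i$ and a parity class $J$. Let $U^J_{i-1}$ be the set of $\xi$ that have a witness for $U_{i-1}$ with $j(y_i)\in J$. Represent $Z_i$ as in Lemma \ref{l3}, and condition on $Z'$ and on all $Z_l$ with $l\neq i$. If $j(y_i)=j\in J$, the part of $f_\xi(x,y)-f_\xi(x,y')$ that depends on $g$ is
\begin{equation}\label{unate}
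-\alpha g_j\big(1-\psi_j(y'_i)\big)+\alpha\sum_{l\in J\setminus\{j\}}g_l\,\psi_l(y'_i).
\end{equation}
Let $A_j$ be the set of $g$ that have a witness for $U_{i-1}$ with $j(y_i)=j$. By \eqref{unate}, these sets have the monotonicity required in Lemma \ref{l2}. Adding $t$ to $g_j$ subtracts exactly $\pi_i(y,y')$ from \eqref{unate}, so $A_j+te_j\subset U_i$. Therefore $U^J_{i-1}\setminus U_i$ is contained in the set $E$ of Lemma \ref{l2}.

Adding $s\in[0,1]$ to one $g_j$ changes $\xi$ by a function with values in $[-\alpha,0]$. Every $\epsilon$-optimal response before the change is $(\epsilon+\alpha)$-optimal after it. Hence $T_c+se_j\subset T'_c$. Applying Lemma \ref{l2} and removing the conditioning, we obtain
\[
\Prob\big(T_c\cap(U^J_{i-1}\setminus U_i)\big)\le21t\lambda\,\Prob(T'_c)+kt\,e^{-\lambda^2/2}.
\]
Sum over the $2m$ choices of $(i,J)$ and integrate over $c\in[0,B]$. Since $\int_0^B\Prob(T_c)\,dc\ge G(\epsilon)-Lr$ and $\int_0^B\Prob(T'_c)\,dc=G(\epsilon+\alpha)$, this proves \eqref{rec}.

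\emph{Step 2: iteration.} Let $\epsilon_0\in(0,1]$ be the tolerance in the theorem, and set
\[
\lambda=2\sqrt{\ln(e/\epsilon_0)},\qquad K=(504\,m\lambda)^{\nu/(\nu-1)},\qquad H(\epsilon)=G(\epsilon)/\epsilon^{1/\nu}.
\]
For $\epsilon_0\le\epsilon\le c_0/K$, choose $\alpha=(K-1)\epsilon$ and $k=\lfloor(c_0/(K\epsilon))^{1/\nu}\rfloor$. Then $\alpha\le c_0k^{-\nu}$ and $t\le6/K\le1/\lambda$, so \eqref{rec} applies. Its coefficients satisfy
\[
\frac1k\le2\Big(\frac{K\epsilon}{c_0}\Big)^{1/\nu},\qquad42mt\lambda\le\frac{252m\lambda}K=\frac12K^{-1/\nu},\qquad2mkt\,e^{-\lambda^2/2}\le\epsilon_0 .
\]
The last inequality uses $2mt\le1$, $k\le1/\epsilon_0$ and $e^{-\lambda^2/2}\le\epsilon_0^2$. Dividing \eqref{rec} by $\epsilon^{1/\nu}\ge\epsilon_0$ gives
\[
H(\epsilon)\le3L\sqrt m\,(K/c_0)^{1/\nu}+B+\tfrac12H(K\epsilon).
\]
For $\epsilon>c_0/K$, the bound $G\le B$ gives $H(\epsilon)\le B(K/c_0)^{1/\nu}$. Iterating along $\epsilon_0,K\epsilon_0,K^2\epsilon_0,\dots$ until this range is reached, we find
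\[
H(\epsilon_0)\le(6L\sqrt m+3B)(K/c_0)^{1/\nu}.
\]
Since $K^{1/\nu}=(504m\lambda)^{1/(\nu-1)}$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{tD}}

(1) Take $\gamma=0$ and $\pi_i=3\epsilon|y'_i-y_i|$. Lemma \ref{l1} applies with $r=0$. Fix all coefficients except $b_i$. If $y_i=0$, the contribution of $b_i$ to $f_\xi(x,y)-f_\xi(x,y')$ is $-b_i|y'_i-y_i|$. The values of $b_i$ that have such a witness for $U_{i-1}$ thus form a half-line $(h_0,\infty)$, and $(h_0+3\epsilon,\infty)\subset U_i$. In the same way, witnesses with $y_i=1$ give a half-line $(-\infty,h_1)$, and $(-\infty,h_1-3\epsilon)\subset U_i$. Infinite endpoints are allowed. So $U_{i-1}\setminus U_i$ meets the $b_i$-line in a set of length at most $6\epsilon$, and its probability is at most $6\epsilon/\sigma$. Sum over $i$.

(2) Write $\xi(j)=-\sigma g_j$ for each action $j$. Take $\gamma=0$, let $\pi_1(y,y')$ equal $3\epsilon$ if $y'\ne y$ and $0$ otherwise, and let the other $\pi_i$ vanish. By Lemma \ref{l1}, $\Fail(W,\epsilon,0)\subset U_0\setminus U_1$. Let $A_j$ be the set of $g$ that have a witness for $U_0$ with $y=j$. These sets are monotone as in Lemma \ref{l2}, and $A_j+te_j\subset U_1$ for $t=3\epsilon/\sigma$. Put $\lambda=2+\sqrt{2\ln N}$ and $T=T'=\R^N$. If $t\lambda\le1$, Lemma \ref{l2} bounds the probability by $21t\lambda+t\le22t\lambda$. Otherwise that bound is trivial.

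The last assertion follows from Proposition \ref{p1}.\qed

\section{Proof of Theorem \ref{tL}, Corollary \ref{c1} and Theorem \ref{tI}}

\subsection{Proof of Theorem \ref{tL}}

By scaling $f$, $\xi$ and $\epsilon$, assume $M=1$. Put $\eta=(\epsilon/10)^{1/\nu}\le1/3$ and $c=\eta^{3-\nu}/30$. With $u=y-\frac12$, define
\[
f(x,y)=x_1u-x_2u^2+|u|^\nu,\qquad F(x,y)=c(1-x_2)+|u| .
\]
Then $0\le F\le1$. Up to a constant, the follower minimizes
\[
\ell(u)=(x_1+\xi_1)u-qu^2+\rho(u),\qquad q=x_2-\xi_2,\qquad0\le\rho(u)\le2|u|^\nu .
\]
At $x=(-\xi_1,\xi_2)$, the point $u=0$ is optimal. Hence $v^o_0\le c(1-\xi_2)$.

Take any $x\in\X$, and let $s$ be the largest value of $|u|$ on $\Sol_\epsilon(x)$. Then $\varphi_\epsilon(x)-c(1-\xi_2)=s-cq$. We show that $s-cq\ge\eta/6$.

If $s\ge1/8$, then $q\le2$ gives $s-cq\ge\frac18-\frac1{15}\ge\eta/6$. Otherwise put $h=\max\{3s,\eta\}$, and let $u^*$ minimize $\ell$. We have $|u^*|\le s\le h/3$ and $h\le3/8$. So the points $u^*\pm h$ are feasible and have absolute values in $(s,4h/3]$. Neither is $\epsilon$-optimal, and therefore
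\[
2\epsilon<\ell(u^*+h)+\ell(u^*-h)-2\ell(u^*)\le-2qh^2+4(4h/3)^\nu\le-2qh^2+10h^\nu .
\]
Thus $q<5h^{\nu-2}-\epsilon/h^2$. If $h=\eta$, then $s-cq\ge5c\eta^{\nu-2}=\eta/6$. If $h=3s>\eta$, then
\[
s-cq\ge\frac h3-\frac h6\Big(\frac\eta h\Big)^{3-\nu}\ge\frac h6\ge\frac\eta6 .
\]
Finally, $\eta/6\ge\epsilon^{1/\nu}/60$.\qed

\subsection{Proof of Corollary \ref{c1}}

Theorem \ref{tM} gives the upper bound, and it implies $v^o_0=v^p_0$ almost surely. The spectral density has finite moments of every order below $2\nu$. By Kolmogorov's criterion, applied to $Z_1$ and its derivatives, the paths lie in the H\"older class $C^{\nu'}$ for every noninteger $\nu'\in(1,\nu)$; see \cite{CL}. By Taylor's formula there is $M$, independent of $\epsilon$, such that $\sigma Z_1$ is $(\nu',M)$-regular with probability at least $1/2$. Apply Theorem \ref{tL} on $[0,1]\times\{0\}^{m-1}$. For small $\epsilon$ it gives a problem with $\E(v^p_\epsilon-v^p_0)\ge(\epsilon/M)^{1/\nu'}/120$. Now let $\nu'$ increase to $\nu$.\qed

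\subsection{Proof of Theorem \ref{tI}}

(1) Put $k=\lceil2\sqrt m/r\rceil$ and $\delta=12\epsilon/r^2$, and divide $[0,1]^m$ into $k^m$ equal cubes. For a cube with center $z$, let $A_z$ be the open set of $\theta=(a,b)$ that have a witness for $U_0$ with $y$ in that cube. Then $\|y-z\|\le r/4$.

Let $d_z=(1,-2z)$. If $\theta\in A_z$ has witness $(x,y)$ and $t\ge\delta$, every $\epsilon$-optimal response $y'$ to $x$ at $\theta+td_z$ satisfies
\[
t\|y'-z\|^2\le t\|y-z\|^2+3\epsilon .
\]
Hence $\|y'-z\|\le3r/4$ and $\|y'-y\|\le r$. So $\Fail(W,\epsilon,r)$ is contained in the union over $z$ of the Borel sets $A_z\setminus\bigcup_{t\ge\delta}(A_z+td_z)$. On each line parallel to $d_z$, the $a$-coordinates of such a set have diameter at most $\delta$. In the volume-preserving coordinates $(a,b+2az)$, its intersection with $[0,1]^{m+1}$ therefore has volume at most $3^m\delta$. Sum over $z$.

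(2) Let $d=\lceil2\log_2m\rceil$ and $N=\lfloor m/d\rfloor\ge1$. Choose disjoint blocks $I_1,\dots,I_N\subset\{1,\dots,m\}$ of size $d$. Put $p_s=(32/33)^s$ and $\epsilon=p_N$. The leader chooses $(x_0,x,z)\in[0,1]\times[0,1]^m\times[\frac14,\frac34]^m$ subject to
\begin{equation}\label{int}
x_i/p_s-2z_i\in\mathbb Z\qquad\text{for }i\in I_s,\ s=1,\dots,N .
\end{equation}
The objectives are
\[
f=-x_0\|y\|^2-\langle x,y\rangle,\qquad F=\|y-z\|_\infty .
\]
The leader can take $(x_0,x)=(a,b)$ and choose $z$ to satisfy \eqref{int}. Then $f_\xi\equiv0$, so $v^o_0=0$. By part (1) and Proposition \ref{p1}, letting first the tolerance and then $r$ tend to zero, $v^p_0=0$ almost surely.

Suppose that some decision has $\varphi_\epsilon<1/32$. With $t=a-x_0\le1$, the follower minimizes $t\|y\|^2+\langle b-x,y\rangle$. If $t\le0$, a vertex of the cube is optimal, and $F\ge1/4$ there. Hence $t>0$. The minimizer $y^*$ satisfies $\|y^*-z\|_\infty<1/32$, so it is interior and
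\[
b=x-2ty^* .
\]
The point $y^*+e_1/8$ is feasible and has $F>1/32$, so it is not $\epsilon$-optimal. This gives $t/64>\epsilon=p_N$. Therefore $p_s\le t\le\frac{33}{32}p_s$ for some $s\in\{1,\dots,N\}$. For every $i\in I_s$, \eqref{int} implies
\begin{equation}\label{hole}
\operatorname{dist}(b_i/p_s,\mathbb Z)\le2\,\big|z_i-(t/p_s)y_i^*\big|\le2\Big(\frac1{32}+\frac1{32}\Big)=\frac18 .
\end{equation}
For fixed $s$ and $i$, the event $\operatorname{dist}(b_i/p_s,\mathbb Z)\le1/8$ has probability at most $\lceil1/p_s\rceil p_s/4\le1/2$. By independence, the probability that it holds throughout some block is at most $N2^{-d}\le1/m$. Outside this event, \eqref{hole} is impossible, so $v^p_\epsilon\ge1/32$.\qed

\section{Proof of Proposition \ref{p2}, Theorem \ref{tA} and Corollary \ref{c2}}

\subsection{Proof of Proposition \ref{p2}}

Let $y'\in\Sol_{r\tau}(x)$. Then
\[
f_\xi(x,y^{i,+})+\tau y_i^{i,+}\le f_\xi(x,y')+\tau y'_i+r\tau\le f_\xi(x,y^{i,+})+\tau y'_i+2r\tau ,
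\]
so $y'_i\ge y_i^{i,+}-2r$. Similarly, $y'_i\le y^{i,-}_i+2r$. Thus $\Sol_{r\tau}(x)$, which contains $y^0$, lies in a box with side lengths $w_i$. This proves $\varphi_{r\tau}(x)\le\Phi(x)$.

All the points computed by Algorithm \ref{al1} belong to $\Sol_{2\tau}(x)$, because each tilt varies by at most $\tau$ on the cube and $r\le1$. If this set lies in $\Ball_r(y)$, then $0\le w_i\le6r$ and $F(x,y^0)\le F(x,y)+Lr$. The second assertion follows.\qed

\subsection{Proof of Theorem \ref{tA}}

A volume comparison gives $|\mathcal N|\le(1+2D\Lambda/\tau)^n$. Suppose that $v^o_0<c$ and that $\Fail(W_c,4\tau,r)$ does not occur. Then there is a pair with $F(x,y)<c$ and $\Sol_{4\tau}(x)\subset\Ball_r(y)$. Choose $x'\in\mathcal N$ within $\tau/\Lambda$ of $x$. Since $|f(x',\cdot)-f(x,\cdot)|\le\tau$, we have $\Sol_{2\tau}(x')\subset\Sol_{4\tau}(x)$. Proposition \ref{p2} gives
\[
\Phi(\hat x)\le\Phi(x')\le c+\tau+7L\sqrt m\,r\le c+2\eta/3 .
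\]
Integrating over $c\in[0,B]$ as in Proposition \ref{p1}, and using Theorem \ref{tQ} with tolerance $4\tau\le\sigma$, we obtain
\[
\E[\Phi(\hat x)-v^o_0]\le\frac{2\eta}3+\frac{136\,Bm^{3/2}}{r^2}\sqrt{\frac\tau\sigma}\le\eta .
\]
Finally, $\varphi_0(\hat x)\le\Phi(\hat x)$ and $v^p_0\ge v^o_0$.\qed

\subsection{Proof of Corollary \ref{c2}}

Outside $\Sol_\epsilon(x)$ we have $\lambda g>B$. Hence the first penalty value lies in $[v^o_\epsilon,v^o_0]$, and the second lies in $[v^p_0,v^p_\epsilon]$. Part (1) follows from \eqref{chain}.

For part (2), the argument of the logarithm is positive only on $\Sol_{2\epsilon}(x)$. It is at most $2\epsilon\le1$ everywhere and at least $\epsilon$ on $\Sol_0(x)$. So the barrier value lies in $[v^p_0-\tau\ln(1/\epsilon),\,v^p_{2\epsilon}]$.\qed

\end{document}
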